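# Where Averaging Saturates in Federated Nonlinear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many clients can usefully average their models of a linearly-parameterized nonlinear system. Disturbances feed back into later regressors, so local least-squares estimates carry a bias that averaging cannot remove. Existing bias expansions for nonlinear systems rely on mixing, which the standard identification assumptions do not imply. We show that mixing is unnecessary. For $M$ identical clients with $N$ trajectories of length $T$ each, the worst-case error of the averaged estimate under semi-continuous noise has order $1/\sqrt{MNT}+\log T/(NT)$. Under uniform noise, $\log T$ is replaced by $\log T/\log\log T$. A scalar real-analytic system attains both rates. For federated averaging with $K$ local steps of size $\alpha$, the second term is multiplied by a factor of order $\min\{1,\alpha(K-1)\}$, which is also sharp. The constants must grow exponentially with the state dimension: in dimension about $\log_2T$, averaging single-trajectory estimates may gain only a logarithmic factor.

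## I. Introduction

Many physical systems, including pendulums and quadrotors, have dynamics that are linear in unknown parameters and nonlinear in the state and input. Least squares identifies such systems when the features are real-analytic, the noise is semi-continuous, and the system is locally input-to-state stable (LISS) [1]. These conditions keep the state bounded and excited, but they do not make it ergodic. A trajectory may remain in one operating regime for an arbitrarily long time and then leave it forever.

In federated system identification, clients with similar dynamics exchange models instead of data [2]. Tupe et al. [3] bring this approach to nonlinear systems. They define the global estimate as the average of the local least-squares solutions and state an error that decays as $\tilde{\mathcal O}(1/\sqrt M)$. Their proof, however, uses the normal equations of the pooled problem, which has a different solution. Each local solution is biased, because a disturbance changes the Gram matrix by which it is later divided.

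We determine the worst-case size of this bias, and hence the number of clients at which averaging stops helping. Without mixing, the bias could conceivably be as large as the error of a single client. We find that semi-continuity of the noise, which [1] uses to obtain excitation, also rules this out in every fixed dimension.

The paper contributes the following.

- **Bias without mixing.** The local bias is $O(\log T/(NT))$, uniformly over bounded and excited dynamics. It is $O(\log T/(NT\log\log T))$ for uniform or truncated Gaussian noise.
- **Local updates.** We bound the error of the limit of the `FNSysId` algorithm of [3] for every number of local steps.
- **Matching lower bounds.** Both logarithmic factors are necessary. In the worst case, the $\sqrt M$ speedup ends at $M\asymp NT/\log^2T$, or at $M\asymp NT(\log\log T/\log T)^2$ for uniform noise.
- **Role of dimension.** With about $\log_2T$ states, the bias can be of order $1/(N\sqrt T)$.

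## II. Related Works

### A. System Identification

The small-ball method bounds the least-squares error without mixing, for linear systems [4] and for analytic nonlinear systems [1]. These bounds do not separate bias from fluctuation. The order-$1/T$ bias of linear autoregression goes back to Hurwicz [5], and expansions for nonlinear dynamic panels assume mixing [6]. For adaptively sampled means, monotonicity determines the sign of the bias [7]. Our lower bounds use a quantitative form of that idea.

Our main tool bounds the expected absolute variation of a martingale. For general bounded martingales, this variation can be of order $\sqrt T$ [8]. Two finite-state results are the closest precedents for avoiding a mixing time: the relative perturbation bound for stationary distributions [9], and the Fourier growth bounds for branching programs [10], in which the power of the logarithm grows with the number of states. We treat continuous state spaces and obtain at most one logarithm.

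### B. Federated Learning

For independent data, averaging local estimates matches the pooled rate until the local bias dominates [11], [12]. Well-specified least squares has no such bias in that setting, so the effect studied here comes from the dynamics. The fixed points of federated averaging (FedAvg) [13] on quadratics are known [14], and [15] finds their worst-case displacement for a given gradient heterogeneity. We need the mean of this displacement over random trajectories, which can be much smaller. Guarantees for Markovian data streams depend on a mixing time or a spectral gap [16].

### C. Federated System Identification

The analyses in [2] and [3] concern pooled least squares. In econometrics, the average of local estimates is called the mean group estimator [17]. For stable linear panels, its bias is negligible against the sampling variation of heterogeneous coefficients when $\sqrt M/T\to0$ [18]. To our knowledge, the worst-case bias has not been determined for nonlinear systems that need not mix.

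## III. Averaging in Federated Nonlinear System Identification

We first describe the model, then bound the error of the averaged estimate, and finally treat `FNSysId`.

### A. Preliminaries

Client $i\in[M]$ records $N$ trajectories of length $T\ge2$ from

$$x_{t+1}=\theta^{(i)*}\phi(x_t,u_t)+w_t,\qquad u_t=\pi^{(i)}(x_t)+\eta_t. \tag{1}$$

Here $x_t\in\mathbb R^{n_x}$, the known feature map $\phi$ takes values in $\mathbb R^{n_\phi}$, and $\phi$ and $\pi^{(i)}$ are measurable. Write $z_t=(x_t,u_t)$ and $\phi_t=\phi(z_t)$, and let $\mathcal F_t$ be generated by $z_0,\dots,z_t$. Norms are Euclidean or spectral unless marked otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1.** A law is *semi-continuous* if it is not concentrated on a Lebesgue null set [1]. We call the law of $w$ *regular* if $d_{\rm TV}(w,w+v)\le H\|v\|$ for some $H$ and all $v$. Uniform and truncated Gaussian laws on a box are regular.

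We use five assumptions.

- Assumption 1: The disturbances share a zero-mean semi-continuous law, and $\|w_t\|\le\sigma$.
- Assumption 2: The $\eta_t$ of each client are identically distributed. All initial states, disturbances and input noises are mutually independent.
- Assumption 3: Almost surely, $\|\phi_t\|^2\le b_\phi$ and $\|\theta^{(i)*}\phi_t\|\le B$.
- Assumption 4: There are $s_\phi,p_\phi>0$ with $\Pr(|v^\top\phi_t|\ge s_\phi\mid\mathcal F_{t-1})\ge p_\phi$ for all unit $v$ and $t\ge1$.
- Assumption 5: $\|\theta^{(i)*}-\theta^{(j)*}\|\le\epsilon$ for all $i,j$.

These include the setting of [1], [3]. There, LISS and bounded noise give Assumption 3. Linearly independent analytic features, with semi-continuous inputs and disturbances, give Assumption 4 [1, Theorem 1].

Summing over the $NT$ samples of client $i$, set

$$G_i=\frac1{NT}\sum\phi_t\phi_t^\top,\qquad S_i=\frac1{NT}\sum w_t\phi_t^\top .$$

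When every $G_i$ is invertible, the average of the local least-squares solutions is

$$\bar\theta_{\rm LSE}=\frac1M\sum_{i=1}^M\bigl(\theta^{(i)*}+S_iG_i^{-1}\bigr). \tag{2}$$

The following quantity takes the place of a mixing time.

**Definition 2.** Let $n(\gamma)\in\mathbb N\cup\{\infty\}$ be the least number of Borel cells that partition $\{m:\|m\|\le B\}$ so that $d_{\rm TV}(m+w,m'+w)\le\gamma$ whenever $m,m'$ share a cell. With $L=\log(2eT)$, let $\Lambda(T)$ be the smallest of

$$\sqrt T,\qquad \inf_{0<\gamma<1}\Bigl[2+\frac{8n(\gamma)L}{1-\gamma}\Bigr],\qquad \inf_{0<\gamma\le1/16}\Bigl[2+\frac{8n(\gamma)}{\gamma}+\frac{8n(1/2)L}{\log(1/\gamma)}\Bigr]. \tag{3}$$

The function $\Lambda$ depends only on $B$ and the disturbance law.

### B. Convergence Rate

Although $\mathbb ES_i=0$, the matrices $S_i$ and $G_i^{-1}$ are correlated. Their correlation is controlled by how much each step changes the forecast of the final Gram matrix. Lemma 1 bounds the sum of these changes.

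**Lemma 1 (Variation without mixing).** *Let $g$ be a measurable map into the unit ball of a Euclidean space, and let $\psi$ be a real 1-Lipschitz function on that space. For one trajectory, put $Y_t=\mathbb E[\psi(\sum_{s<T}g(z_s))\mid\mathcal F_t]$. Under Assumptions 1–3,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E|Y_{t+1}-Y_t|\le\Lambda(T).$$

*Proof.* See Appendix A.

The idea is that states in one cell have overlapping successor laws. At every step, the martingale can therefore be thrown back to one of finitely many slowly moving levels. It can make small moves only near a level, and each dyadic distance from a level contributes a bounded amount.

**Lemma 2.** *For every semi-continuous disturbance law, $\Lambda(T)=O(\log T)$. If the law has a density, $\Lambda(T)=o(\log T)$. If it is regular, $\Lambda(T)=O(\log T/\log\log T)$.*

*Proof.* See Appendix B.

From now on Assumptions 1–5 hold and $\delta\in(0,1)$. Set

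$$\mu=\frac{p_\phi s_\phi^2}{4},\qquad C_1=\frac{C\sigma\sqrt{b_\phi}}{\mu},\qquad C_2=\frac{n_\phi\sigma b_\phi^{3/2}}{\mu^2},$$

and denote the pooled rate by

$$\mathcal E=C_1\sqrt{\frac{n_x+n_\phi+\log(1/\delta)}{MNT}}.$$

A standard concentration argument shows that the Gram matrices are well conditioned.

**Proposition 1.** *If $NT\ge4(b_\phi/\mu)^2\log(2M/\delta)$, then with probability at least $1-\delta$, $\mu I\preceq G_i\preceq b_\phi I$ for all $i$.*

*Proof.* See Appendix C.

We may thus replace the inverse in (2) by a Lipschitz function. Scalar functions act on symmetric matrices through their eigenvalues.

**Proposition 2.** *Let $\Psi:\mathbb R\to[-1/\mu,1/\mu]$ be $(\kappa/\mu^2)$-Lipschitz. Then*

$$\bigl\|\mathbb E[S_i\Psi(G_i)]\bigr\|\le\kappa C_2\frac{\Lambda(T)}{NT}.$$

*Moreover, with probability at least $1-\delta$,*

$$\Bigl\|\frac1M\sum_iS_i\Psi(G_i)\Bigr\|\le\mathcal E+\kappa C_2\frac{\Lambda(T)}{NT}.$$

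*Proof.* See Appendix D.

Together, the two propositions give the main upper bound.

**Theorem 1 (Error of the averaged estimate).** *If $NT\ge4(b_\phi/\mu)^2\log(2M/\delta)$, then with probability at least $1-2\delta$, for all $i\in[M]$,*

$$\|\bar\theta_{\rm LSE}-\theta^{(i)*}\|\le C_1\sqrt{\frac{n_x+n_\phi+\log(1/\delta)}{MNT}}+C_2\frac{\Lambda(T)}{NT}+\epsilon .$$

*Proof.* See Appendix E.

**Remark 1.** For identical clients, the full $\sqrt M$ speedup lasts while $M\lesssim NT/\Lambda(T)^2$. This holds even with one trajectory per client, and even if the system is periodic or has several invariant regimes. In the latter case, the $G_i$ need not concentrate around any fixed matrix.

### C. FNSysId

In each round of `FNSysId` [3], every client starts from the server model $\bar\theta_r$ and takes $K$ steps

$$\theta\leftarrow\theta+\frac{\alpha}{NT}\sum(x_{t+1}-\theta\phi_t)\phi_t^\top .$$

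The server averages the results to form $\bar\theta_{r+1}$. We have normalized the step size by $NT$.

**Corollary 1.** *Let $0<\alpha\le1/b_\phi$ and $\kappa=\min\{1,\alpha\mu(K-1)\}$. Under the condition of Theorem 1, with probability at least $1-2\delta$ the iterates have a limit $\hat\theta_K$, and for all $R$ and $i$,*

$$\|\bar\theta_R-\hat\theta_K\|\le(1-\alpha\mu)^{KR}\|\bar\theta_0-\hat\theta_K\|,$$

$$\|\hat\theta_K-\theta^{(i)*}\|\le\mathcal E+\kappa C_2\frac{\Lambda(T)}{NT}+\sqrt{b_\phi/\mu}\;\epsilon .$$

*Proof.* See Appendix E.

The limit $\hat\theta_1$ is the pooled estimate. For $K=\infty$ we set $\hat\theta_\infty=\bar\theta_{\rm LSE}$ and $\kappa=1$.

## IV. Examples

We establish sharpness with two systems. Both have identical clients, $x_0=0$, and open-loop inputs. Both also satisfy the analyticity, semi-continuity and LISS assumptions of [1], [3].

### A. A Scalar System

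For $\varrho\in[0,1/100]$, let

$$\theta^*=1+\varrho,\qquad\phi(x,u)=u^2f(x),\qquad f(x)=3+\tfrac\pi2+2\arctan(x-4.5). \tag{4}$$

We consider two noise models.

- *Uniform noise:* $w_t$ is uniform on $[-\frac12,\frac12]$, and $u_t$ is uniform on $\{0.99\le|u|\le1\}$. Put $\ell(T)=\log T/\log\log T$.
- *Saturating noise:* these two laws are mixed, with weight $\frac12$, with the symmetric laws on $\{\pm\frac12\}$ and $\{\pm1\}$ respectively. Put $\ell(T)=\log T$.

Since $1.4<f<7.8$, we have $1\le\phi_t\le8$. The assumptions therefore hold for every $\varrho$ with $\sigma=\frac12$, $b_\phi=64$, $B=8$ and $s_\phi=p_\phi=1$. The bound $|x_{t+1}|\le8u_t^2+|w_t|$ gives input-to-state stability.

At $\varrho=0$, the map driven by the largest noise is tangent to the diagonal at $x=3.5$. This is a saddle-node bifurcation of the extremal map, a known mechanism for regime changes under bounded noise [19]. For small $\varrho>0$, the state can pass this point only after a long run of large disturbances. Every disturbance in that run affects the rest of the trajectory.

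### B. A Counting System

Let $d=1+\lceil\log_2T\rceil$. Choose an injective map ${\rm code}:\{1-T,\dots,T-1\}\to\{1,2\}^d$ whose first coordinate is $2$ exactly on the nonnegative integers. Write $|x|$ for the coordinatewise absolute value and $[x]_1$ for the first coordinate. If $\bigl\||x|-{\rm code}(k)\bigr\|_\infty<\frac12$ for some $|k|\le T-2$, put

$$f_0(x)={\rm code}\bigl(k+{\rm sgn}\,[\,|x|-{\rm code}(k)\,]_1\bigr).$$

Elsewhere put $f_0(x)={\rm code}(0)$. For $\zeta\in(0,1]$, let $f_\zeta$ be the convolution of $f_0$ with $\mathcal N(0,\zeta^2I)$. It is real-analytic and takes values in $[1,2]^d$. The system is

$$\theta^*=I_d,\qquad\phi(x,u)=u\odot f_\zeta(x), \tag{5}$$

where $\odot$ is the coordinatewise product. The disturbance is uniform on $[-\frac14,\frac14]^d$. The input coordinates are independent and uniform on $\{1\le|u|\le1+\zeta\}$.

Here $\|x_{t+1}\|\le2\|u_t\|+\|w_t\|$, and we may take $\sigma=\sqrt d/4$, $b_\phi=16d$ and $B=4\sqrt d$. Given $x_t$ and $|u_t|$, the variable $v^\top\phi_t$ is a Rademacher sum of variance at least one for each unit $v$. The Paley–Zygmund inequality then gives Assumption 4 with $s_\phi=\frac12$ and $p_\phi=\frac3{16}$.

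## V. Results

The scalar system matches the upper bounds in their dependence on $M$, $N$, $T$, $K$ and $\alpha$.

**Theorem 2 (Sharpness).** *For either noise model and every $T\ge C$, there is $\varrho\in(0,1/100]$ such that system (4) has the following property. For all $M,N\ge1$, $\alpha\in(0,1/64]$ and $K\in\{1,2,\dots,\infty\}$,*

$$\bigl(\mathbb E|\hat\theta_K-\theta^*|^2\bigr)^{1/2}\ge c\Bigl(\frac1{\sqrt{MNT}}+\frac{\kappa\,\ell(T)}{NT}\Bigr).$$

*If $K\ge2$ and $M\ge CNT/(\kappa\ell(T))^2$, then $\hat\theta_K-\theta^*\le-c\kappa\ell(T)/(NT)$ with probability at least $0.9$.*

*Proof.* See Appendix F.

**Remark 2.** The features and noise laws are fixed, and only the unknown parameter depends on $T$. The worst-case saturation point is therefore $M\asymp NT/(\kappa\ell(T))^2$ for $K\ge2$.

**Remark 3.** Taking $M=(NT)^2$ shows that the $\tilde{\mathcal O}(1/\sqrt{MNT})$ bound of [3, Theorem 1] cannot hold for the averaged estimate (2). It should be read as a statement about the pooled estimate. Likewise, `FNSysId` with a constant step size does not in general converge to the pooled estimate when $K\ge2$.

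The covering numbers in $\Lambda$ can be exponential in $n_x$. The counting system shows that exponential dependence is unavoidable.

**Theorem 3 (Effect of dimension).** *For all $T\ge C$ and $N\ge1$, there is $\zeta\in(0,1]$ such that system (5) satisfies*

$$\|\bar\theta_{\rm LSE}-\theta^*\|\ge\frac{c}{N\sqrt T}$$

*with probability at least $0.9$, whenever $CNd\le M\le\exp(cNT/d^2)$.*

*Proof.* See Appendix G.

**Remark 4.** For $N=1$, a single client already has error $O(d/\sqrt T)$ with probability $0.9$, by Proposition 1 and $\mathbb E\|S_i\|_F^2\le d^2/T$. Averaging therefore gains at most a factor of order $\log T$. Taking $T=2^{d-1}$ shows that the constant in front of $\log T/(NT)$ must be at least $c\,2^{d/2}/d$ for this class of systems.

## VI. Conclusion

We determined the worst-case order of the bias that limits model averaging in federated nonlinear system identification. In fixed dimension it exceeds the classical $1/(NT)$ by at most a logarithm, however slowly the system mixes. The exact factor is $\log T$ for general semi-continuous noise and $\log T/\log\log T$ for regular noise.

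We have not optimized the dependence on $n_\phi$ or $b_\phi/\mu$, and we do not claim that the heterogeneity term in Corollary 1 is sharp. Lemma 1 uses time invariance, so time-varying and adaptive policies remain open. It would also be useful to find physical structure that replaces the covering numbers by a polynomial in the dimension.

## Appendix

We use the following inequality [20, Theorem 3.5]. If $X$ is a sum of martingale differences in a Hilbert space, with norms bounded by constants $a_j$, then

$$\Pr(\|X\|\ge r)\le2\exp\Bigl(-\frac{r^2}{2\sum_ja_j^2}\Bigr). \tag{6}$$

### A. Proof of Lemma 1

The increments of $Y_t$ are orthogonal, and $|Y_T-\psi(0)|\le T$. Cauchy–Schwarz gives the first bound in (3). We now prove the other two.

*Step 1: Slowly moving levels.* Let $\nu_m$ be the law of $(m+w,\pi^{(i)}(m+w)+\eta)$, and let $m_t=\theta^{(i)*}\phi_t$. Given $\mathcal F_t$, the pair $z_{t+1}$ has law $\nu_{m_t}$. Also, $d_{\rm TV}(\nu_m,\nu_{m'})\le d_{\rm TV}(m+w,m'+w)$.

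For $-1\le t\le T-1$, put $\Gamma_t=\sum_{s=0}^tg(z_s)$ and

$$h_t(z)=\mathbb E'\,\psi\Bigl(\Gamma_t+\sum_{s=0}^{T-2-t}g(z'_s)\Bigr).$$

Here $\mathbb E'$ integrates over an independent copy of the chain with $z'_0=z$. The Markov property gives $Y_{t+1}=h_t(z_{t+1})$, and $Y_t=\int h_t\,d\nu_{m_t}$ for $t\ge0$. Each $h_t$ has oscillation at most $2T$, and $h_{T-1}$ is constant. Passing from $h_{t-1}$ to $h_t$ adds one summand and removes one, so $\|h_t-h_{t-1}\|_\infty\le2$.

Call a functional $y$ on bounded measurable functions a *level* if $\inf h\le y(h)\le\sup h$ and $|y(h)-y(h')|\le\|h-h'\|_\infty$. Then $y_t=y(h_t)$ is a continuous function of $\Gamma_t$, and $|y_t-y_{t-1}|\le2$.

Let $F\ge0$ be convex, with $F(0)=0$ and Lipschitz constant $L_F$ on $[-2T,2T]$. By Jensen's inequality,

$$J_t(F,y):=\mathbb E[F(Y_{t+1}-y_t)\mid\mathcal F_t]-F(Y_t-y_t)\ge0 .$$

We have $F(Y_t-y_t)\ge F(Y_t-y_{t-1})-2L_F$ and $Y_T=y_{T-1}$. Telescoping, as in Tanaka's formula, gives

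$$\frac1T\sum_{t=0}^{T-1}\mathbb EJ_t(F,y)\le2L_F. \tag{7}$$

We use $F_0(r)=|r|$, with constant $1$, and $F_1(r)=|r|\log\max\{1,|r|\}$, with constant $L$.

*Step 2: One level for each cell.* Let $q_p(h,m)=\min\{r:\nu_m(h\le r)\ge p\}$ for $0<p<1$. This is a level, and

$$\nu_m(h<q_p(h,m))\le p\le\nu_m(h\le q_p(h,m)).$$

Take a cell $\mathcal C$ in a partition attaining $n(\gamma)$, and let $p=(1-\gamma)/2$. Define the level $y^{\mathcal C}(h)=\sup_{m\in\mathcal C}q_p(h,m)$. For every $m\in\mathcal C$,

$$\nu_m(h\le y^{\mathcal C}(h))\ge p,\qquad\nu_m(h\ge y^{\mathcal C}(h))\ge p. \tag{8}$$

The first inequality is immediate. For the second, $\nu_m(h\ge q_p(h,m'))\ge1-p-\gamma=p$ for all $m'\in\mathcal C$. Now let $q_p(h,m')$ increase to the supremum.

*Step 3: The second bound in (3).* Condition on $\mathcal F_t$, and let $\mathcal C$ be the cell containing $m_t$. Write

$$Z=Y_{t+1}-y^{\mathcal C}_t,\qquad D_t=\mathbb E|Z-\mathbb EZ|=\mathbb E|Y_{t+1}-Y_t|,\qquad J=J_t(F_1,y^{\mathcal C}).$$

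The properties of $Z$ used below are symmetric under $Z\mapsto-Z$, so assume $\mathbb EZ\ge0$. Put $U=Z_+$ and $a=\mathbb EU$. Then $D_t=2\mathbb E(Z-\mathbb EZ)_+\le2a$.

If $a<1$, then $D_t\le2$. If $a\ge1$, then $F_1(Z)\ge U\log U$ and $F_1(\mathbb EZ)\le a\log a$. The Gibbs variational inequality gives, for every bounded random variable $\xi$,

$$J\ge\mathbb E[U\log(U/a)]\ge\mathbb E[U\xi]-a\log\mathbb Ee^\xi. \tag{9}$$

Take $\xi=-s\mathbf 1\{Z\le0\}$ and let $s\to\infty$. By (8), $J\ge-a\log(1-p)\ge ap$. In both cases, $D_t\le2+2J/p$.

Bound $J$ by the sum of $J_t(F_1,y^{\mathcal C})$ over all cells, and apply (7). This yields $2+8n(\gamma)L/(1-\gamma)$.

*Step 4: The third bound in (3).* Let $\gamma\le1/16$. Use a coarse partition attaining $n(1/2)$ and a fine partition attaining $n(\gamma)$. Fix a point $m^\circ$ in each fine cell, and define that cell's levels

$$y^-=q_{2\gamma}(\cdot,m^\circ),\qquad y^+=q_{1-2\gamma}(\cdot,m^\circ).$$

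Condition on $\mathcal F_t$, use the fine cell containing $m_t$, and put $W_t=y_t^+-y_t^-$. The events $\{Y_{t+1}\le y_t^-\}$ and $\{Y_{t+1}\ge y_t^+\}$ each have probability at least $\gamma$. Their strict versions each have probability at most $3\gamma$.

Since $\mathbb E|X|-|\mathbb EX|=2\min\{\mathbb EX_+,\mathbb EX_-\}$, the midpoint level satisfies $J_t(F_0,(y^-+y^+)/2)\ge\gamma W_t$. Summing (7) over the fine cells gives

$$\frac1T\sum_t\mathbb EW_t\le\frac{2n(\gamma)}\gamma. \tag{10}$$

Now define $Z,U,a,J$ as in Step 3, using the coarse cell $\mathcal C$ containing $m_t$. Here $p=\frac14>3\gamma$, so (8) forces $y_t^{\mathcal C}\in[y_t^-,y_t^+]$. Consequently $\{Z>W_t\}$ and $\{Z<-W_t\}$ each have conditional probability at most $3\gamma$.

If $a\ge1$, apply (9) with $\xi=\log(1/\gamma)\mathbf 1\{Z>W_t\}$. Then $\mathbb Ee^\xi\le4$, and

$$J\ge(a-W_t)\log(1/\gamma)-a\log4\ge(a/2-W_t)\log(1/\gamma).$$

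Thus in all cases $D_t\le2+4W_t+4J/\log(1/\gamma)$. Average over $t$, use (10), and sum (7) over the coarse cells. ∎

### B. Proof of Lemma 2

Let $\omega(r)=\sup_{\|v\|\le r}d_{\rm TV}(w,w+v)$. The ball of radius $B$ splits into at most $(1+4B/r)^{n_x}$ Borel sets of diameter at most $r$. Hence

$$n(\gamma)\le(1+4B/r)^{n_x}\quad\text{whenever }\omega(r)\le\gamma .$$

Semi-continuity means that the absolutely continuous part of the law has mass $\beta>0$. Translation is continuous in $L^1$, so $\limsup_{r\to0}\omega(r)\le1-\beta$. Therefore $n(1-\beta/2)<\infty$, and the second expression in (3) is $O(\log T)$.

If $\beta=1$, every $n(\gamma)$ is finite. The third expression gives $\limsup_T\Lambda(T)/\log T\le8n(1/2)/\log(1/\gamma)$. Letting $\gamma\to0$ proves the second claim.

For a regular law, $n(\gamma)/\gamma=O(\gamma^{-1-n_x})$. Choosing $\gamma=(\log T)^{-1/(2+2n_x)}$ for large $T$ proves the third claim. ∎

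### C. Proof of Proposition 1

The upper bound follows from Assumption 3. For the lower bound, order a client's samples trajectory by trajectory. Let $\tilde G_i$ be the average of the conditional means of $\phi_t\phi_t^\top$ given the earlier samples. Assumption 4 gives

$$\tilde G_i\succeq\frac{T-1}Tp_\phi s_\phi^2I\succeq2\mu I.$$

Two positive semidefinite matrices of trace at most $b_\phi$ differ by at most $\sqrt2\,b_\phi$ in Frobenius norm. By (6),

$$\Pr(\|G_i-\tilde G_i\|_F\ge\mu)\le2\exp\bigl(-NT\mu^2/(4b_\phi^2)\bigr)\le\delta/M .$$

A union bound over the clients finishes the proof. ∎

### D. Proof of Proposition 2

If $\kappa=0$, the first claim follows from $\mathbb ES_i=0$. Assume $\kappa>0$. For symmetric $G,G'$ with orthonormal eigenpairs $(\lambda_k,e_k)$ and $(\lambda'_l,e'_l)$,

$$\|\Psi(G)-\Psi(G')\|_F^2=\sum_{k,l}(\Psi(\lambda_k)-\Psi(\lambda_l'))^2(e_k^\top e_l')^2\le\frac{\kappa^2}{\mu^4}\|G-G'\|_F^2 .$$

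Fix unit vectors $v,v'$, a coordinate $k\in[n_\phi]$, and one trajectory of client $i$. Condition on the other trajectories. Set $g=\phi\phi^\top\mathbf 1\{\|\phi\|^2\le b_\phi\}/b_\phi$, which has Frobenius norm at most one. The display above shows that

$$[\Psi(G_i)v']_k=\frac{\kappa b_\phi}{\mu^2NT}\,Y,\qquad Y=\psi\Bigl(\sum_{s<T}g(z_s)\Bigr),$$

for a 1-Lipschitz function $\psi$.

The variable $\xi_t=(v^\top w_t)[\phi_t]_k$ is $\mathcal F_{t+1}$-measurable, has mean zero given $\mathcal F_t$, and is bounded by $\sigma\sqrt{b_\phi}$. Lemma 1 therefore gives

$$\Bigl|\sum_{t<T}\mathbb E[\xi_tY]\Bigr|=\Bigl|\sum_{t<T}\mathbb E[\xi_t(Y_{t+1}-Y_t)]\Bigr|\le\sigma\sqrt{b_\phi}\,T\Lambda(T).$$

Summing over the $n_\phi$ coordinates and $N$ trajectories,

$$|\mathbb E[v^\top S_i\Psi(G_i)v']|\le\frac{n_\phi N}{NT}\cdot\frac{\kappa b_\phi}{\mu^2NT}\cdot\sigma\sqrt{b_\phi}\,T\Lambda(T)=\kappa C_2\frac{\Lambda(T)}{NT}.$$

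For the second claim, note that $|v^\top S_i\Psi(G_i)v'|\le\|S_i^\top v\|/\mu$. By (6), this variable has sub-Gaussian norm at most $C\sigma\sqrt{b_\phi}/(\mu\sqrt{NT})$, also after centering. Apply Hoeffding's inequality for sub-Gaussian variables across the independent clients. A union bound over $\frac14$-nets of the two unit spheres, with at most $9^{n_x+n_\phi}$ pairs, bounds the norm of the centered average by $\mathcal E$. ∎

### E. Proofs of Theorem 1 and Corollary 1

Work on the event of Proposition 1, and let ${\rm clip}$ denote projection onto $[\mu,b_\phi]$. Theorem 1 follows from (2), Assumption 5, and Proposition 2 with $\Psi(\lambda)=1/{\rm clip}(\lambda)$ and $\kappa=1$.

For the corollary, we use the spectral description of FedAvg from [14]. Put

$$Q(\lambda)=\alpha\sum_{k=0}^{K-1}(1-\alpha\lambda)^k,\qquad A(\lambda)=\lambda Q(\lambda)=1-(1-\alpha\lambda)^K .$$

On $[0,b_\phi]$, the function $Q$ is positive, nonincreasing and convex, and $A$ is nondecreasing.

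One local step maps $\theta-\theta^{(j)*}$ to $(\theta-\theta^{(j)*})(I-\alpha G_j)+\alpha S_j$. With $\bar A=\frac1M\sum_jA(G_j)\succeq A(\mu)I$, it follows that

$$\bar\theta_{r+1}=\bar\theta_r(I-\bar A)+\frac1M\sum_j\bigl[\theta^{(j)*}A(G_j)+S_jQ(G_j)\bigr].$$

Since $\|I-\bar A\|\le(1-\alpha\mu)^K$, the iterates converge at the stated rate. Writing $\Delta_j=\theta^{(j)*}-\theta^{(i)*}$, the limit satisfies

$$\hat\theta_K-\theta^{(i)*}=\frac1M\sum_j\bigl[\Delta_jA(G_j)+S_jQ(G_j)\bigr]\bar A^{-1}. \tag{11}$$

The inequality $A'\ge0$ gives $-Q'(\lambda)\le Q(\lambda)/\lambda$. Termwise differentiation gives $-Q'\le\alpha(K-1)Q$. Hence $\Psi(\lambda)=Q({\rm clip}(\lambda))/A(\mu)$ is bounded by $1/\mu$ and is $(\kappa/\mu^2)$-Lipschitz. As $\|A(\mu)\bar A^{-1}\|\le1$, Proposition 2 bounds the noise term in (11).

For the heterogeneity term and unit $v,v'$, Cauchy–Schwarz gives

$$\Bigl|\frac1M\sum_jv^\top\Delta_jA(G_j)\bar A^{-1}v'\Bigr|^2\le\Bigl(\frac1M\sum_jv^\top\Delta_jA(G_j)\Delta_j^\top v\Bigr)\,v'^\top\bar A^{-1}v'\le\epsilon^2\frac{A(b_\phi)}{A(\mu)}.$$

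The last ratio is at most $b_\phi/\mu$ because $Q$ is nonincreasing. ∎

### F. Proof of Theorem 2

We repeatedly use the fact that $\mathbb E[\xi F(\xi)]\ge0$ when $\xi$ is centered and $F$ is nondecreasing. It has the following consequence for bounded variables. Let $\xi$ be centered and independent of the remaining randomness. Suppose that $a\ge1$ does not depend on $\xi$, that $G$ is nondecreasing in $\xi$, and that $-Q'\ge q\ge0$ on an interval containing the values of $G$. Applying the fact conditionally to $-Q(G)-qG$ and then to $G$ gives

$$-\mathbb E[a\xi Q(G)]\ge q\,\mathbb E[a\xi G]\ge q\,\mathbb E[\xi G]. \tag{12}$$

*Step 1: Geometry of the system.* The interval $[0,9]$ is invariant. Every state is nondecreasing in $x_0$ and in each disturbance.

Put $\Delta(x)=f(x)+\frac12-x$. This function strictly decreases on $[0,3.5]$ and strictly increases on $[3.5,5.5]$. Moreover, $\Delta(3.5)=\Delta'(3.5)=0$, $\Delta''(3.5)=1$ and $|\Delta''|\le2$. Thus, for some absolute $c_0\in(0,1]$,

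$$c_0(x-3.5)^2\le\Delta(x)\le(x-3.5)^2\qquad(0\le x\le5.5).$$

For $0<\varepsilon\le1$, call step $t$ an *$\varepsilon$-push* if $w_t\ge\frac12-\varepsilon$ and $u_t^2\ge1-\varepsilon$. A push has probability at least $\varepsilon^2$ under uniform noise and at least $\frac18$ under saturating noise. Direct substitution gives four facts.

1. Always $x_{t+1}-x_t\le\Delta(x_t)+8\varrho$.
2. In an $\varepsilon$-push, $x_{t+1}-x_t\ge\Delta(x_t)+\varrho-9\varepsilon$.
3. If $x_t\ge5.5$, then $x_{t+1}\ge0.98(3+\pi)-0.5>5.51$.
4. If $x_t\le3.6$, then $x_{t+1}\le1.01f(3.6)+w_t\le3.15+w_t$.

Let $\tau$ be the hitting time of $[5.5,9]$ and $\tau_1$ the hitting time of $[3.25,9]$. Let $\tau_2$ be the exit time from $(3.25,5.5)$.

On $[0,3.25]\cup[3.6,5.5]$, a $(c_0/1800)$-push moves the state right by at least $c_0/200$. From $(3.25,3.6]$, any $w_t\le0$ causes an exit. So from any starting point, each of $\tau_1,\tau_2$ is at most $C$ with probability at least $c$. Hence $\mathbb E_x\tau_1,\mathbb E_x\tau_2\le C_0$ for an absolute $C_0$, uniformly in $x$ and $\varrho$.

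*Step 2: Time in the upper regime.* Define

$$g(x)=\min\{1,100(x-5.5)_+\},\qquad H_k(x)=\mathbb E_x\sum_{s<k}g(x_s),\qquad e(x)=\Pr\nolimits_x(x_{\tau_2}\ge5.5).$$

The function $H_k$ is nondecreasing. By Fact 3, $g(x_s)=0$ for $s<\tau$ and $g(x_s)=1$ for $s>\tau$.

Shifting the summation window by a stopping time $\tau'$ changes the sum by at most $\tau'$. The strong Markov property gives $|H_k(x)-\mathbb E_xH_k(x_{\tau'})|\le\mathbb E_x\tau'$. Taking $\tau'=\tau_1$,

$$H_k(x)\ge H_k(3.25)-C_0\qquad(0\le x\le9). \tag{13}$$

Now take $\tau'=\tau_2$. Use $H_k\ge k-1$ at an upper exit and (13) at a lower exit. This gives

$$H_k(x)-H_k(3.25)\ge e(x)\bigl(k-H_k(3.25)\bigr)-1-2C_0. \tag{14}$$

*Step 3: Choice of the parameter.* Suppose first that $\varrho=r^2$ with $0<r\le\frac1{10}$. On $[0,5.5]$, an $(r^2/18)$-push moves the state right by at least $c_0(x-3.5)^2+r^2/2$.

In a run of such pushes before time $\tau$, at most $1+4/r$ start within distance $r$ of $3.5$. For each $j\ge0$, at most $2+2/(c_02^jr)$ start at a distance in $[2^jr,2^{j+1}r]$, and only $O(\log(1/r))$ values of $j$ occur. Hence at most $C_3/r$ consecutive pushes bring any state to $[5.5,9]$, for an absolute $C_3\ge1$.

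Set $r=20C_3/\ell(T)$, which is at most $\frac1{10}$ for large $T$. Let $p$ be the probability of a push. Then $\log(1/p)\le\log8$ under saturating noise, and $\log(1/p)\le5\log\log T$ under uniform noise for large $T$. In both cases,

$$\mathbb E\tau\le\frac{\ell(T)}{20}\,p^{-\ell(T)/20}\le T^{1/4}\log T.$$

Let $k_0=\lfloor T/2\rfloor$. At $\varrho=r^2$ we obtain $H_{k_0}(0)\ge k_0-1-\mathbb E\tau>k_0/2$. At $\varrho=0$ the state never exceeds $3.5$, so $H_{k_0}(0)=0$. By bounded convergence, $H_{k_0}(0)$ is continuous in $\varrho$.

We may therefore fix $\varrho\in(0,r^2)$ with $H_{k_0}(0)=k_0/2$. For this parameter,

$$\Pr(\tau<k_0)\ge\tfrac12,\qquad k-H_k(3.25)\ge\tfrac{k_0}2-C_0\ge\tfrac T5\quad(k\ge k_0). \tag{15}$$

The first inequality uses $H_{k_0}(0)\le k_0\Pr(\tau<k_0)$. The second uses (13) and the fact that $k-H_k$ is nondecreasing in $k$.

*Step 4: Many disturbances influence the escape.* Consider

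$$V=\sum_{t,s<T}\mathbb E[w_tg(x_s)]=\sum_{t<T}\mathbb E[w_tH_{T-1-t}(x_{t+1})].$$

By monotonicity, each term on the right is nonnegative, even conditionally on $x_t$.

Suppose that $t<k_0$ and $x_t\in\mathcal I=[3.5,3.6]$. Write $H=H_{T-1-t}$ and decompose

$$H=\min\{H,H(3.25)\}+(H-H(3.25))_+.$$

The first part is nondecreasing, so it contributes a nonnegative amount. By Fact 4, the second part vanishes at $x_{t+1}$ unless $w_t>\frac1{10}$. Also $\mathbb E[H(x_{t+1})\mid x_t]\ge H(x_t)-1$. Since $T-1-t\ge k_0$, (14) and (15) give

$$\mathbb E[w_tH(x_{t+1})\mid x_t]\ge\frac{H(x_t)-1-H(3.25)}{10}\ge\frac T{50}e(x_t)-C.$$

Consequently,

$$V\ge\frac T{50}\sum_{t<k_0}\mathbb E[\mathbf 1_{\mathcal I}(x_t)e(x_t)]-CT .$$

This sum is the expected number of times $t<k_0$ at which $x_t\in\mathcal I$ and the next exit from $(3.25,5.5)$ is upward.

On $\{\tau<k_0\}$, let $t_0$ be the last time before $\tau$ with $x_{t_0}<3.5$. Then $x_{t_0+1}\le3.5+3\varrho$. By Fact 1, each step from $[3.5,3.5+r]$ moves right by at most $9r^2$. Thus $3.5\le x_{t_0+j}\le3.5+9r^2j$ for $1\le j\le1/(9r)$, and all these times are counted. By (15), for large $T$,

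$$V\ge\frac T{100}\Bigl\lfloor\frac1{9r}\Bigr\rfloor-CT\ge cT\ell(T). \tag{16}$$

*Step 5: From covariance to bias.* Use $Q$ and $A$ from Appendix E, with $Q(\lambda)=1/\lambda$ and $A=1$ when $K=\infty$. Here $G_i\in[1,64]$ always. By convexity, $-Q'\ge q:=-Q'(64)$ on this interval.

On $[0,9]$, the function $\phi(x,u)^2-g(x)/500$ is nondecreasing in $x$ for every admissible $u$. Apply (12) to each disturbance with $a=\phi_t$, and then use this monotonicity and (16):

$$-\mathbb E[S_iQ(G_i)]\ge\frac q{NT}\sum\mathbb E[w_tG_i]\ge\frac{qV}{500NT^2}\ge\frac{cq\,\ell(T)}{NT}.$$

For finite $K$, let $s=64\alpha$ and $\mathsf B\sim{\rm Binomial}(K,s)$. Differentiating $Q=A/\lambda$ gives $64^2q=\Pr(\mathsf B\ge2)$, while $A(64)=\Pr(\mathsf B\ge1)$. Comparing $\Pr(\mathsf B=2)$ with $\Pr(\mathsf B=1)$ yields

$$\frac{64^2q}{A(64)}\ge\frac{(K-1)s}{(K-1)s+2}\ge\frac\kappa3 .$$

For $K=\infty$, the left side equals one.

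Put $X_i=S_iQ(G_i)/A(64)$. These variables are i.i.d., and $\mathbb EX_i\le-c\kappa\ell(T)/(NT)$. Since $Q(G_i)/A(64)\in[\frac1{64},1]$ and $\mathbb ES_i^2=\mathbb Ew_t^2\,\mathbb EG_i/(NT)$, we also have $c/(NT)\le\mathbb EX_i^2\le C/(NT)$.

Let $\bar X$ be their average. By (11), $\hat\theta_K-\theta^*=\bar X\,A(64)/\bar A$, and $A(64)/\bar A\ge1$. The first claim follows from

$$\mathbb E\bar X^2\ge\max\{\mathbb EX_1^2/M,\ (\mathbb EX_1)^2\}.$$

The second follows from Chebyshev's inequality for $\bar X$. ∎

### G. Proof of Theorem 3

Here $\mu=3/256$. Let $\Psi(\lambda)=1/{\rm clip}(\lambda)$, and omit the client index.

First consider the limiting system $\zeta=0$, which has features $u\odot f_0(x)$ and inputs uniform on $\{\pm1\}^d$. The variables $\xi_t=[u_t]_1[w_t]_1$ are independent and uniform on $[-\frac14,\frac14]$. Let $k_t=\sum_{s<t}{\rm sgn}\,\xi_s$, a simple random walk.

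Since $|x_{t+1}|=f_0(x_t)+u_t\odot w_t$, induction gives $f_0(x_t)={\rm code}(k_t)$ for $t<T$. Therefore

$$S_{11}=\frac1{NT}\sum\xi_t\bigl(1+\mathbf 1\{k_t\ge0\}\bigr),\qquad G_{11}=\frac1{NT}\sum\bigl(1+3\cdot\mathbf 1\{k_t\ge0\}\bigr).$$

The entry $G_{11}\in[1,4]$ is nondecreasing in each $\xi_t$, and $\mathbb E[\xi_t\mid{\rm sgn}\,\xi_t]=\frac18{\rm sgn}\,\xi_t$. Applying (12) with $Q(\lambda)=1/\lambda$ and $q=\frac1{16}$ gives

$$-\mathbb E\frac{S_{11}}{G_{11}}\ge\frac3{128NT^2}\sum_{s<T}\mathbb E(k_s)_+\ge\frac c{N\sqrt T}.$$

Let $D$ be the diagonal part of $G$, so that $[S\Psi(D)]_{11}=S_{11}/G_{11}$. Each off-diagonal entry of $G$ averages $NT$ martingale differences bounded by $4$. Hence $\mathbb E\|G-D\|_F^2\le16d^2/(NT)$. The first row of $S$ has expected squared norm at most $d/(NT)$, for every $\zeta\in[0,1]$.

The Lipschitz bound of Appendix D and Cauchy–Schwarz now give

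$$\bigl|\mathbb E[S(\Psi(G)-\Psi(D))]_{11}\bigr|\le\frac{Cd^{3/2}}{NT}.$$

As $d=O(\log T)$, for large $T$ we conclude that

$$\mathbb E[S\Psi(G)]_{11}\le-\frac c{N\sqrt T}. \tag{17}$$

Next, couple the systems for all $\zeta$ through the same disturbances and input signs. Almost surely, $f_0$ is constant near each state $x_0,\dots,x_{T-1}$ of the limiting system, because every $\xi_t$ is nonzero. Near these states, $f_\zeta\to f_0$ locally uniformly. By induction on $t$, the trajectories and features converge almost surely as $\zeta\to0$. Since $S\Psi(G)$ is bounded and continuous in them, (17) holds for some $\zeta>0$ with $c$ halved.

For this $\zeta$, the average of $[S_i\Psi(G_i)]_{11}$ over the clients has variance at most $d/(\mu^2MNT)$. If $M\ge CNd$, Chebyshev's inequality makes this average at most $-c/(N\sqrt T)$ with probability at least $0.95$. If also $M\le\exp(cNT/d^2)$, Proposition 1 gives $\Psi(G_i)=G_i^{-1}$ for all $i$ with probability at least $0.95$. On both events, (2) gives the claim. ∎
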